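# Diverse Retrieval Through a Vector Index: How Many Rounds Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector Retrieval with Similarity and Diversity (VRSD), introduced by Gao, Deng and Zhang, asks for $k$ database vectors whose sum makes the smallest angle with a query. Their hardness proof and their heuristic both assume that the candidates are already in hand. A deployed system must first fetch them through a nearest-neighbor index. We determine what such a system can achieve. With $n$ unit vectors and $r$ rounds of $m$ parallel top-$k$ calls, the optimal worst-case excess angle over sets of mean relevance at least $\rho$ is, up to absolute constants,

$$\min\Big\{1,\ \frac1\rho\Big(\frac1{\sqrt k}+\min\Big\{\frac1{\sqrt r},\ \sqrt{\frac{\log(n/k)}{r^3\log m}}\Big\}\Big)\Big\}.$$

This holds for all $\rho\le1/4$, with call budgets from $\mathrm{poly}(k)$ up to $n/\mathrm{poly}(k,\log n)$. In particular, when $m=n^{\Omega(1)}$, the best attainable order of accuracy takes $\Theta(k^{1/3})$ rounds. The algorithm has no trade-off parameter and approximates the whole relevance–diversity frontier. The lower bound is unconditional and allows randomization and unlimited computation. We also show that reranking a single shortlist loses a constant angle, and that Maximal Marginal Relevance and $k$-DPP selection cannot be carried out with $n^{o(1)}$ index calls.

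## 1 Introduction

Dense retrieval supplies the context for retrieval-augmented generation, and that context should be relevant without being repetitive. The usual tools are Maximal Marginal Relevance (MMR) [2] and determinantal point processes ($k$-DPP) [3]. Gao, Deng and Zhang [1] proposed a single objective instead: align the *sum* of the selected vectors with the query. They proved its decision version NP-complete and gave a $k$-step greedy heuristic.

In all three cases the common practice is to fetch the nearest neighbors of the query and diversify that shortlist. However, an item that complements the others need not be on the shortlist. One can return to the index with new directions, but each return adds latency. How many returns are needed, and does it help to issue many calls at once?

The Frank–Wolfe method [4, 5] reaches error $k^{-1/2}$ in $O(k)$ rounds. Its parallel variant [6] gives at best $\tilde O(\sqrt k)$ rounds. Work on nonsmooth optimization [7, 8] points to a cube root, but its bounds carry logarithmic factors and either depend on the dimension or use a different oracle. We give the complete trade-off, with no logarithmic gap.

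Our contributions are the following.

- **Tight round complexity.** We determine the optimal error as a function of $k,n,r,m,\rho$ (Theorem 1).
- **Unconditional lower bound.** We construct databases in which the useful items can be uncovered only one per round, even with a nearly linear number of calls (Theorem 2).
- **Optimal algorithm.** One run, with no tuning, approximates the relevance, diversity and angle of every $k$-set of positive relevance (Theorem 3).
- **Separation from MMR and $k$-DPP.** These two methods cannot be run through the same interface with few calls (Proposition 1).

## 2 Theoretical analysis of index access

### 2.1 The index model

A database is a list of $n$ unit vectors $v_1,\dots,v_n\in\mathbb R^d$. Different items may have the same vector. The query $q$ is a unit vector, and $P$ is the projection onto $q^\perp$. For a set $S$ of $k\ge2$ items, write

$$\mu(S)=\frac1k\sum_{i\in S}v_i,\qquad \mathrm{rel}(S)=\langle\mu(S),q\rangle,\qquad \mathrm{Div}(S)=\frac{k\|\mu(S)\|^2-1}{k-1}.$$

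Thus $\mathrm{Div}(S)$ is the mean pairwise similarity, and lower values mean more diversity. Let $\theta(S)$ be the angle between $\mu(S)$ and $q$, with $\theta(S)=\pi/2$ if $\mu(S)=0$. VRSD is the problem of minimizing $\theta(S)$.

**Definition 1 (index call).** The call $\mathrm{Top}(u)$, for $u\in\mathbb R^d$, returns the $\ell$ items with the largest scores $\langle u,v_i\rangle$, together with their vectors. Ties go to the smaller index. Unless stated otherwise, $\ell=k$.

**Definition 2 ($(r,m)$-algorithm).** Such an algorithm is given $n,d,k,q$ and works in $r$ rounds. In each round it makes at most $m$ calls, which may depend on its random coins and on the answers from earlier rounds. It outputs $k$ distinct items that have been returned to it. Its computation is unrestricted.

Throughout, $c$ and $C$ denote positive absolute constants.

### 2.2 Limitations of MMR and k-DPP

With $\lambda=1/2$, MMR starts from the most relevant item and repeatedly adds the item maximizing $\langle v_i,q\rangle-\max_{j\in S}\langle v_i,v_j\rangle$. The $k$-DPP objective, with relevance as the quality score, is the determinant of $\big(\langle v_i,q\rangle\langle v_i,v_j\rangle\langle v_j,q\rangle\big)_{i,j\in S}$.

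**Proposition 1.** *Let $k\ge3$, $Q\ge1$ and $(kQ\ln n)^C\le n$, with $C$ sufficiently large. There is a distribution over instances with positive $k$-DPP optimum on which any algorithm making $Q$ adaptive calls fails in both of the following ways, with probability at least $0.9$. It never sees the third item that MMR selects from the full database, and its output has $k$-DPP value zero.*

The idea is to hide the desirable items so that, in every direction the algorithm tries, a duplicate or an irrelevant item outscores them. The proof is in Appendix D.

### 2.3 Sum vector for index retrieval

The sum vector behaves better because $\mathrm{Top}(u)$ maximizes the linear function $\langle u,\mu(S)\rangle$ over all $k$-sets. Moreover, a mixture of $k$-sets can be replaced by a single one, using pipage rounding [9].

**Lemma 1.** *Given a convex combination $\bar y$ of $\mu(S_1),\mu(S_2),\dots$, one can find a $k$-set $S\subseteq\bigcup_jS_j$ with $\|\mu(S)-\bar y\|\le\sqrt{2/k}$.*

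*Proof.* Write $k\bar y=\sum_ix_iv_i$, where $x_i\in[0,1]$, $\sum_i x_i=k$, and $x$ is supported on $\bigcup_j S_j$. The function

$$F(x)=\Big\|\sum_ix_iv_i-k\bar y\Big\|^2+2\sum_ix_i(1-x_i)$$

is at most $2k$ at this point. If $x$ is not integral, it has two fractional coordinates $i,j$. When mass moves between them, $F$ is a quadratic with leading coefficient $\|v_i-v_j\|^2-4\le0$. So we can make one of the two integral without increasing $F$. Repeating this yields $S$. ∎

## 3 Round complexity of vector retrieval with similarity and diversity

### 3.1 Problem definition and complexity

**Definition 3 (optimal excess angle).** Let

$$\mathcal R(r,m,\rho)=\inf_{\mathcal A}\ \sup\ \big(\mathbb E\,\theta(\text{output of }\mathcal A)-\theta(S^*)\big).$$

The infimum is over $(r,m)$-algorithms. The supremum is over all dimensions, databases of size $n$, queries, and $k$-sets $S^*$ with $\mathrm{rel}(S^*)\ge\rho$.

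Put

$$\Lambda=\frac{\ln(n/\ell)}{\ln m},\qquad \varepsilon=\frac1{\sqrt k}+\min\Big\{\frac1{\sqrt r},\frac{\sqrt\Lambda}{r^{3/2}}\Big\}.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $\ell=k\ge2$, $r\ge1$, $m\ge(2k)^{10}$, $rm\le n/(k\ln n)^C$ and $0<\rho\le1/4$, then*

$$\mathcal R(r,m,\rho)=\Theta\big(\min\{1,\varepsilon/\rho\}\big).$$

*The implied constants are absolute.*

Theorem 1 follows from Theorems 2 and 3 below. Its first term, $k^{-1/2}$, is a floor that further rounds do not remove. Solving for the point where the second term meets it gives the following.

**Corollary 1.** *Fix a sufficiently large constant $A$, and let $(2k)^{10}\le m\le n/(k\ln n)^{C+1}$. The least $r$ with $\mathcal R(r,m,1/4)\le A/\sqrt k$ is*

$$\Theta\big(\min\{k,(k\Lambda)^{1/3}\}\big).$$

*If $m\ge n^\tau$ for a fixed $\tau>0$, this is $\Theta(k^{1/3})$.*

### 3.2 Infeasibility of fewer rounds

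The lower bound also allows long result lists.

**Theorem 2.** *There are absolute constants $c,C_1$ such that, if $0<\rho\le1/4$ and*

$$\ell\ge k\ge2,\qquad m\ge k,\qquad rm\,(k\ln n)^{C_1}\le n/\ell,\tag{1}$$

*then $\mathcal R(r,m,\rho)\ge c\min\{1,\varepsilon/\rho\}$.*

Taking $r=1$ and $m=k$ shows that every reranker of a single shortlist loses a constant angle, even if the shortlist has $n/\mathrm{poly}(k,\log n)$ items.

We use the standard cap bound [10]. If $v$ is uniform on the unit sphere of a $D$-dimensional subspace, then for any fixed $x\neq0$ and $s\geq 0$,

$$\Pr\big[\langle v,x\rangle>s\|x\|\big]\le e^{-Ds^2/2}.\tag{2}$$

We also need a set of distracting vectors, which we call *walls* after [7]. The next lemma is proved in Appendix C.

**Lemma 2.** *Assume (1), and put $N=\lfloor n/(2\ell)\rfloor$, $p=\lceil32k^3\ln N\rceil$ and $\zeta=1/(2k^{3/2})$. There are $N$ unit vectors in $\mathbb R^p$, the walls, and a number $\omega>0$ with $p\omega^2\ge\frac1{16}\ln(n/\ell)$, such that:*

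- *(W1) For every $x\in\mathbb R^p$, some wall $z$ has $\langle z,x\rangle\ge\omega\|x\|$.*
- *(W2) Distinct walls satisfy $|\langle z,z'\rangle|\le\zeta$.*
- *(W3) If $x$ is fixed and $v$ is uniform on the unit sphere of a subspace of codimension at most $k$, then $\Pr[\langle v,x\rangle>\omega\|x\|]\le3/(100krm)$.*

**Proof of Theorem 2.** Identify $q^\perp$ with $\mathbb R^p$ and fix the walls. We give one random instance for each term of $\varepsilon$. Averaging then gives a fixed bad instance for each algorithm.

In both instances every wall contributes at least $\ell$ identical items. These items come first, and further copies of them pad the database to size $n$. We repeatedly use one observation: *an item is not returned if $\ell$ items of smaller index score at least as much.*

**Part I: the term $k^{-1/2}$.** Every item has the form $\rho q+\sqrt{1-\rho^2}\,z$. Here $z$ is either a wall or one of the $k$ unit vertices of a uniformly rotated regular simplex centered at the origin. The simplex items form a set $S^*$ with relevance $\rho$ and angle $0$.

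Run the algorithm with answers computed from the wall items only. Its calls $u$ are then independent of the rotation. By (W3), with probability at least $0.97$, every vertex $z$ satisfies $\langle z,Pu\rangle\le\omega\|Pu\|$ for every call. By (W1), the true run is then identical to this run, so the output contains only wall items.

By (W2), any $k$ walls, with repetitions allowed, have a sum of squared norm at least $k-k^2\zeta\ge k/2$. The output therefore has $\tan\theta\ge1/(2\rho\sqrt k)$. Hence

$$\mathcal R\ge\tfrac18\min\{1,1/(\rho\sqrt k)\}.\tag{3}$$

**Part II: the term depending on $r$.** By (3) we may assume $r\le k$. Define

$$\nu=\sqrt{\frac{20\ln m}{p}},\qquad B=\max\Big\{1,\min\Big\{r,\Big\lfloor\frac{\omega}{25\nu}\Big\rfloor\Big\}\Big\},\qquad M=\Big\lceil\frac rB\Big\rceil,$$

$$J=MB,\qquad H=\sqrt2M+2,\qquad \delta=\frac1{H\sqrt{5J}}.$$

We have $r\le J\le2r$ and $H\le8r/B$. Since $\omega/\nu\ge\sqrt{\Lambda/320}$, we also have $B\ge c\min\{r,\sqrt\Lambda\}$. Therefore

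$$\delta\ge\frac{B}{26\,r^{3/2}}\ge c\min\Big\{\frac1{\sqrt r},\frac{\sqrt\Lambda}{r^{3/2}}\Big\}.$$

It suffices to show $\mathcal R\ge c\min\{1,\delta/\rho\}$. By (3) we may assume $\delta\ge64\sqrt{2/k}$. Since $\mathcal R$ is nonincreasing in $\rho$ and $\delta<1/4$, we may also assume $\rho\ge\delta/8$.

*1. The instance.* Let $e_0,\dots,e_J$ be a uniformly random orthonormal frame in $\mathbb R^p$. Split $1,\dots,J$ into $M$ consecutive blocks of length $B$. For $j=(i-1)B+l$ with $1\le l\le B$, put $j^-=(i-1)B$ and $\alpha_j=2-l/B$. Choose $\psi\in(0,\pi/2)$ with $\tan\psi=1/(4\rho H)$. Define the unit vectors

$$f_0=\cos\psi\;q-\sin\psi\;e_0,\qquad f_j=\frac{\alpha_je_{j^-}-e_j}{\sqrt{1+\alpha_j^2}}\quad(1\le j\le J),\qquad f_{J+1}=e_J.$$

The database lists the copies of the walls themselves, followed by $\ell$ copies of each of $f_0,f_1,\dots,f_{J+1}$ in that order. Only $f_0$ has nonzero relevance. The last vector of each block helps cancel the $e_0$ component of $f_0$, and the other vectors of the block delay its discovery.

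*2. A good set exists.* Since $\alpha_{iB}=1$, telescoping gives

$$\sqrt2\sum_{i=1}^Mf_{iB}+f_{J+1}=e_0.$$

Add $\sin\psi$ times this identity to $f_0$ and normalize the weights. The resulting convex combination of the $f_j$ equals $\sigma q$, where

$$\sigma=\frac{\cos\psi}{1+(H-1)\sin\psi}\ge\frac1{1+H\tan\psi}\ge2\rho.$$

Each $f_j$ is the mean of $k$ of its copies. Lemma 1 thus gives $S^*$ with $\|\mu(S^*)-\sigma q\|\le\sqrt{2/k}\le\delta/64\le\rho$. Hence

$$\mathrm{rel}(S^*)\ge\rho,\qquad\theta(S^*)\le\delta/(64\rho).\tag{4}$$

*3. Every set without $f_{J+1}$ is bad.* Let $w=e_0+\sum_{j=1}^J\alpha_je_j$. Then $\|w\|\le\sqrt{5J}$ and $\langle w,f_0\rangle=-\sin\psi$. Since $\langle w,e_{j^-}\rangle=1$, we have $\langle w,f_j\rangle=0$ for $1\le j\le J$.

The direction of $w$ is uniform. By (2), with probability at least $1-2N^{-3}$, every wall satisfies $|\langle z,w\rangle|\le\zeta\|w\|$. Assume this holds.

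Let $S$ contain $s$ copies of $f_0$ and no copy of $f_{J+1}$. If $s=0$, then $\theta(S)=\pi/2$. Otherwise, testing against $w$ gives

$$k\|P\mu(S)\|\ge\frac{s\sin\psi}{\sqrt{5J}}-k\zeta\ge\frac{s\sin\psi}{2\sqrt{5J}}.$$

The last step uses $\sin\psi\ge1/(2H)$ and $k\zeta\le\delta/4$. As $k\,\mathrm{rel}(S)=s\cos\psi$, we get $\tan\theta(S)\ge\delta/(8\rho)$. Since $\delta/(8\rho)\le1$, in both cases

$$\theta(S)\ge\delta/(16\rho).\tag{5}$$

*4. Each round uncovers at most one new link.* Consider the *restricted run*, in which round $t$ is answered from the walls and $f_0,\dots,f_t$ only. Its calls in round $t$ are determined by the coins and $e_0,\dots,e_{t-1}$. Given these, $e_t,\dots,e_J$ is a uniform frame in a subspace of codimension $t\le k$.

Call $f_j$ *remote* in round $t$ if $j=J+1$ or $j^-\ge t$. A remote vector is uniform on the unit sphere of that subspace. We claim that, with probability at least $0.9$, every call $u$ of every round $t$ satisfies the following, where $x=Pu$:

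- (a) $\langle x,f_j\rangle\le\omega\|x\|$ for every remote $f_j$;
- (b) $|\langle x,e_j\rangle|\le\nu\|x\|$ for all $t\le j\le J$.

Indeed, (a) fails with probability at most $rm\cdot2k\cdot3/(100krm)=0.06$, by (W3). By (2), (b) fails with probability at most $rm\cdot2k\cdot2e^{-p\nu^2/4}\le4/m^2\le0.01$. Here we used $r\le k\le m$, and $k\ge2\cdot64^2$, which follows from the assumption on $\delta$.

Assume (a) and (b), and fix a call in round $t$ and an index $j>t$. We show that $f_j$ scores no more than $f_t$ or some wall. All of these vectors are orthogonal to $q$, so their scores are inner products with $x$.

If $f_j$ is remote, this follows from (a) and (W1). Otherwise $j^-<t<j$, so $t$ and $j$ lie in the same block. Then $B\ge2$, and hence $25B\nu\le\omega$.

Put $X=\langle x,e_{j^-}\rangle$. The function $\alpha/\sqrt{1+\alpha^2}$ has derivative at least $1/12$ on $[1,2]$, and $\alpha_t-\alpha_j\ge1/B$. If $X\ge24B\nu\|x\|$, then (b) gives

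$$\langle x,f_t\rangle-\langle x,f_j\rangle\ge\frac X{12B}-2\nu\|x\|\ge0.$$

If $X<24B\nu\|x\|$, then (b) gives $\langle x,f_j\rangle\le25B\nu\|x\|\le\omega\|x\|$, and (W1) applies.

So the full database gives the same answer to this call as the restricted one. By induction on $t$, the true run equals the restricted run. As $r\le J$, it never sees $f_{J+1}$.

*5. Conclusion.* With probability at least $1/2$, the output satisfies (5). Together with (4), this gives

$$\mathcal R\ge\frac{\delta}{32\rho}-\frac{\delta}{64\rho}=\frac{\delta}{64\rho}.\qquad∎$$

### 3.3 Optimal algorithm for vector retrieval

**Theorem 3.** *Let $\ell=k\ge2$ and $(2k)^{10}\le m\le n/k$. Algorithm 1 is an $(r,m)$-algorithm that builds a list of at most $3k$ sets. For every $k$-set $S^*$ with $\mathrm{rel}(S^*)>0$, there are a set $S$ on the list and a random variable $\kappa$ with $\mathbb E\kappa\le21\varepsilon$ such that*

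$$|\mathrm{rel}(S)-\mathrm{rel}(S^*)|\le\kappa,\qquad\mathrm{Div}(S)\le\mathrm{Div}(S^*)+6\kappa,\qquad\theta(S)\le\theta(S^*)+\frac{2\pi\kappa}{\mathrm{rel}(S^*)}.$$

*In particular, $\mathcal R(r,m,\rho)\le\min\{\pi,42\pi\varepsilon/\rho\}$.*

Let $h=\lceil\sqrt k\rceil$. The algorithm handles $h^2\le3k$ convex *targets* in parallel:

$$D=\Big\{x:\ \frac{i-1}h\le\langle x,q\rangle\le\frac ih,\ \ \|Px\|\le\frac jh\Big\},\qquad1\le i,j\le h.$$

For each target it seeks a mixture of $k$-sets close to $D$. Write $x_D(u)$ for a minimizer of $\langle u,x\rangle$ over $D$, and set

$$T=\min\{r,k\},\quad a=\tfrac13\sqrt{\ln m},\quad L=aT^{3/2},\quad V=m^{1/4},\quad I=\lceil T^5V\rceil,\quad\eta=\frac{2L}{3\sqrt{VI}}.$$

The main idea is that one batch of randomly perturbed calls can be reweighted to simulate many adaptive steps inside a thin tube.

---

**Algorithm 1: Parallel sum-vector retrieval**

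For each target $D$, in parallel, set $u_0=s_0=0$ and perform steps 1–4 for $t=1,\dots,T$.

1. Put $\hat s=s_{t-1}/\|s_{t-1}\|$, or $\hat s=0$ if $s_{t-1}=0$.
2. *Plain step, used if $\Lambda\ge T^2$.* Put $g_t=\mu(\mathrm{Top}(-\hat s))-x_D(-\hat s)$.
3. *Perturbed step, used if $\Lambda<T^2$.* Let $U$ be the set of points within distance $a$ of the segment $[u_{t-1},\,u_{t-1}-L\hat s]$.
   - Place $\lceil T^{3/2}\rceil+1$ equally spaced *anchors* on the segment, including its ends.
   - For each anchor $o$ and each $j\le I$, draw an independent standard Gaussian vector $G_{o,j}$. Make all the calls $\mathrm{Top}(o+G_{o,j})$ in one round.
   - Set $w_1=u_{t-1}$. For $j=1,\dots,I$, let $o$ be the anchor nearest to $w_j$, and compute
$$\chi_j=\exp\big(\langle G_{o,j},w_j-o\rangle-\tfrac12\|w_j-o\|^2\big),$$
$$\xi_j=\chi_j\big(\mu(\mathrm{Top}(o+G_{o,j}))-x_D(w_j)\big),\qquad w_{j+1}=\mathrm{Proj}_U(w_j-\eta\xi_j).$$
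   - Put $u_t=\frac1I\sum_{j\le I}w_j$ and $g_t=\sum_j\xi_j\big/\sum_j\chi_j$.
4. Put $\gamma_t=\|g_t\|+1/T$ and $s_t=s_{t-1}+g_t/\gamma_t^2$.

Then put $y=s_T/\sum_t\gamma_t^{-2}$. By construction, $y=\bar y-\bar x$, where $\bar y$ is a convex combination of means of returned sets and $\bar x\in D$. Round $\bar y$ by Lemma 1 and add the resulting set to the list.

**Output** the listed set with the smallest angle.

---

Each $g_t$ is a convex combination of vectors $\mu(S)-x$ with $x\in D$, so $\|g_t\|\le3$. Let $b_t=\max\{\langle g_t,\hat s\rangle,0\}$, with $\hat s$ taken from round $t$. The first lemma shows that $y$ is short if the numbers $\|g_t\|$ and $b_t$ have small sums.

**Lemma 3.** $\|y\|\le T^{-3/2}\sum_t\gamma_t+\sum_tb_t$.

*Proof.* Let $A_t=\sum_{i\le t}\gamma_i^{-2}$. Since $\|g_t\|\le\gamma_t$,

$$\|s_t\|^2\le\big(\|s_{t-1}\|+b_t\gamma_t^{-2}\big)^2+\gamma_t^{-2}.$$

Induction gives $\|s_t\|\le\sqrt{A_t}+\sum_{i\le t}b_i\gamma_i^{-2}$. Dividing by $A_T$ yields $\|y\|\le A_T^{-1/2}+\sum_tb_t$. Finally, Hölder's inequality gives $T^3\le(\sum_t\gamma_t)^2A_T$. ∎

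The second lemma bounds those sums by a quantity that does not grow with the number of rounds.

**Lemma 4.** *Suppose $\mu(S^*)\in D$ for some $k$-set $S^*$, and perturbed steps are used. Then*

$$\mathbb E\sum_{t=1}^T\big(a\|g_t\|+Lb_t\big)\le\sqrt{2\ln(n/k)}+12a.$$

*Proof.* Let $G$ be standard Gaussian, and define the convex function

$$\Phi(u)=\mathbb E\max_{|S|=k}\langle u+G,\mu(S)\rangle-\min_{x\in D}\langle u,x\rangle.$$

It has the subgradient $\mathbb E\,\mu(\mathrm{Top}(u+G))-x_D(u)$ at $u$.

*1. The potential starts small and stays nonnegative.* Substituting $S^*$ and $x=\mu(S^*)$ shows $\Phi\ge0$. For $\tau>0$, Jensen's inequality gives

$$e^{\tau\Phi(0)}\le\frac1k\sum_{i=1}^n\mathbb Ee^{\tau\langle G,v_i\rangle}=\frac nk\,e^{\tau^2/2}.$$

Optimizing $\tau$ yields $\Phi(0)\le\sqrt{2\ln(n/k)}$.

*2. Reweighting gives unbiased subgradients.* Fix round $t$, condition on earlier rounds, and write $u=u_{t-1}$. The anchors are at most $a$ apart, so $\|w_j-o\|\le3a/2$. The point $w_j$ and its anchor depend only on Gaussians with second index less than $j$.

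The weight $\chi_j$ is the likelihood ratio of the Gaussian centered at $w_j$ to the one centered at $o$. Hence, conditionally on the earlier steps,

$$\mathbb E\xi_j\in\partial\Phi(w_j),\qquad\mathbb E\chi_j=1,\qquad\mathbb E\chi_j^2\le e^{9a^2/4}=V,\qquad\mathbb E\|\xi_j\|^2\le9V.$$

By the subgradient inequality and convexity,

$$\Phi(u)-\mathbb E\Phi(u_t)\ge\mathbb E\,\frac1I\sum_j\langle\xi_j,u-w_j\rangle.\tag{6}$$

*3. Each round lowers the potential.* Projection onto $U$ is nonexpansive, so for every $w\in U$,

$$\|w_{j+1}-w\|^2\le\|w_j-w\|^2-2\eta\langle\xi_j,w_j-w\rangle+\eta^2\|\xi_j\|^2.$$

Sum over $j$ and use $\|u-w\|\le2L$. With $\bar\xi=\frac1I\sum_j\xi_j$, we obtain, for all $w\in U$ simultaneously,

$$\frac1I\sum_j\langle\xi_j,u-w_j\rangle\ge\langle\bar\xi,u-w\rangle-\frac{2L^2}{\eta I}-\frac\eta{2I}\sum_j\|\xi_j\|^2.$$

The last two terms have total expected size at most $6L\sqrt{V/I}$. The shape of the tube gives

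$$\Gamma(g):=\max_{w\in U}\langle g,u-w\rangle=a\|g\|+L\max\{\langle g,\hat s\rangle,0\}.$$

So the right side of (6) is at least $\mathbb E\Gamma(\bar\xi)-6L\sqrt{V/I}$.

Next, $\bar\xi=\bar\chi g_t$, where $\bar\chi=\frac1I\sum_j\chi_j$. The variables $\chi_j-1$ are martingale differences with second moments at most $V$. Thus

$$\mathbb E\|\bar\xi-g_t\|\le3\,\mathbb E|\bar\chi-1|\le3\sqrt{V/I}.$$

Since $\Gamma$ is $2L$-Lipschitz,

$$\mathbb E\big(a\|g_t\|+Lb_t\big)=\mathbb E\Gamma(g_t)\le\Phi(u_{t-1})-\mathbb E\Phi(u_t)+12L\sqrt{V/I}.$$

The last term is at most $12a/T$. Take expectations, sum over $t$, and apply step 1. ∎

**Proof of Theorem 3.** Section 3.4 checks the number of calls. Put $\alpha^*=\mathrm{rel}(S^*)$ and $\beta^*=\|P\mu(S^*)\|$. Choose a target $D$ that contains $\mu(S^*)$ and has $j/h\le\beta^*+1/h$.

With plain steps,

$$\langle g_t,\hat s\rangle=\min_S\langle\hat s,\mu(S)\rangle-\max_{x\in D}\langle\hat s,x\rangle\le0.$$

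So $b_t=0$, and Lemma 3 gives $\|y\|\le4/\sqrt T$.

With perturbed steps, Lemmas 3 and 4, together with $L=aT^{3/2}$ and $\Lambda\ge1$, give

$$\mathbb E\|y\|\le T^{-3/2}\big(1+3\sqrt{2\Lambda}+12\big)\le18\sqrt\Lambda\,T^{-3/2}.$$

In either case $\mathbb E\|y\|\le18\varepsilon$.

Let $S$ be the set produced for $D$, and put $\kappa=\|y\|+\sqrt{2/k}+1/h$. Then $\mathbb E\kappa\le21\varepsilon$. By Lemma 1, $\mu(S)$ lies within $\kappa-1/h$ of $D$, so

$$|\mathrm{rel}(S)-\alpha^*|\le\kappa,\qquad\|P\mu(S)\|\le\beta^*+\kappa.$$

It follows that $\|\mu(S)\|\le\|\mu(S^*)\|+\sqrt2\kappa$. Both norms are at most $1$, so $\mathrm{Div}(S)-\mathrm{Div}(S^*)\le4\sqrt2\kappa\le6\kappa$.

The angle bound is trivial if $\kappa\ge\alpha^*/2$. Otherwise, $\theta(S)$ is at most the polar angle of the point $(\alpha^*-\kappa,\beta^*+\kappa)$. That angle exceeds $\theta(S^*)$ by at most $\arcsin(\sqrt2\kappa/\alpha^*)\le2\pi\kappa/\alpha^*$. ∎

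### 3.4 Time complexity analysis

There are at most $3k$ targets. Each uses at most $3T^{3/2}$ anchors and $I\le2T^5m^{1/4}$ calls per anchor. A round therefore makes at most $18k^{15/2}m^{1/4}$ calls, which is at most $m$ because $m\ge(2k)^{10}$.

The maps $x_D$ and $\mathrm{Proj}_U$ have closed forms, and each rounding step costs $O(d)$. Outside the index, the algorithm uses $O(rmkd)$ real arithmetic operations and Gaussian samples. It never scans the database and does not need to know $\rho$.

## 4 Conclusion

We have determined, up to constant factors, how well VRSD can be solved with a given number of rounds of parallel index calls. A single shortlist is not enough, but the $k$ sequential steps of greedy selection are more than is needed. With $n^{\Omega(1)}$ calls per round the answer is $\Theta(k^{1/3})$ rounds, and raising the budget to nearly $n$ calls does not change the exponent. The results also give a formal reason to prefer the sum vector to MMR and $k$-DPP: it can be optimized, with guarantees, through an ordinary similarity index.

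## References

[1] H. Gao, D. Deng, Y. Zhang. Vector retrieval with similarity and diversity: How hard is it? arXiv:2407.04573, 2024.

[2] J. Carbonell, J. Goldstein. The use of MMR, diversity-based reranking for reordering documents and producing summaries. SIGIR, 1998.

[3] A. Kulesza, B. Taskar. k-DPPs: Fixed-size determinantal point processes. ICML, 2011.

[4] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

[5] E. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM Journal on Control*, 1966.

[6] B. Dubois-Taine, F. Bach, Q. Berthet, A. Taylor. Fast stochastic composite minimization and an accelerated Frank-Wolfe algorithm under parallelization. arXiv:2205.12751, 2022.

[7] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655, 2019.

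[8] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. arXiv:2105.01778, 2021.

[9] A. Ageev, M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 2004.

[10] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[11] D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.

[12] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian. ReSQueing parallel and private stochastic convex optimization. FOCS, 2023.

[13] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

[14] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] P. Anand, P. Indyk, R. Krishnaswamy, S. Mahabadi, V. Raykar, K. Shiragur, H. Xu. Graph-based algorithms for diverse similarity search. arXiv:2502.13336, 2025.

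[16] J. Y. Chen, S. Naganwashi, S. Xie, H. Xu, A. Zhou, S. Zhou. Fast diverse nearest neighbor search. arXiv:2611.40064, 2026.

[17] Q. Lu, N. D. Sidiropoulos. Principled and scalable diversity-aware retrieval via cardinality-constrained binary quadratic programming. arXiv:2604.02554, 2026.

## Appendix A. Limitations

The results concern an exact index used as a black box. The lower bounds do not apply to indexes rebuilt for a particular diversity objective, and we have not analyzed Algorithm 1 with approximate answers.

The bounds are worst-case over dimensions. The hard instances have dimension $O(k^3\log n)$, and fewer rounds may suffice in low dimension. The trade-off for $m<(2k)^{10}$ is not determined here. We have not optimized that threshold or the constants, and we report no experiments.

## Appendix B. Extended Related Work

**Diverse retrieval.** The objective is due to [1]. Lu and Sidiropoulos [17] treat diverse retrieval as a binary quadratic program. The works [15, 16] design search structures for other notions of diversity. We instead keep the index fixed and measure the interaction with it.

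**Upper bounds.** The plain step is a form of the Frank–Wolfe and Gilbert iterations [4, 5]. Dubois-Taine et al. [6] accelerate Frank–Wolfe using perturbed linear-optimization calls. Bubeck et al. [7] minimize Lipschitz convex functions to accuracy $\epsilon$ in $\tilde O(d^{1/3}\epsilon^{-2/3})$ rounds. Replacing $\sqrt d$ in their smoothing error by a Gaussian width suggests our upper bound, up to logarithms.

Gaussian reweighting comes from [7, 12]. Searching along a weighted sum of gradients is an idea from [14]. Our contribution on this side is the tube step and its bounded potential, which remove the logarithmic factors and directly produce a mixture of retrieved sets.

**Lower bounds.** Nemirovski [13] hides directions behind a staircase of offsets, and [7] protects that staircase with a wall function. Carmon et al. [8] use a chain of length $\epsilon^{-2/3}$ against algorithms that query one component function at a time, whereas our oracle returns the global maximizers.

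Our construction resembles a chain when $B=1$ and a protected staircase when $M=1$. The new ingredient is the multiplicative staircase $\alpha_j$, which restarts in every block. It lets the two delays multiply, and this is what matches the algorithm for every value of $\Lambda$.

## Appendix C. Proof of Lemma 2

We use the ε-net theorem [11] for halfspaces. For any probability measure on $\mathbb R^p$ and any $\beta\le1/2$, a sample of at least $C_2(p/\beta)\ln(1/\beta)$ independent points meets every halfspace of measure at least $\beta$, with probability at least $3/4$. Here $C_2\ge1$ is absolute.

Put $\beta=C_2p\ln N/N$. If $C_1$ is large enough, (1) gives

$$\frac1N\le\beta\le\min\Big\{\frac1{100krm},\sqrt{\frac\ell n}\Big\}.$$

Define $\omega>0$ so that the cap $\{z:z_1\ge\omega\}$ of the unit sphere in $\mathbb R^p$ has measure $\beta$. Draw the $N$ walls independently and uniformly.

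By the ε-net theorem, (W1) holds with probability at least $3/4$. By (2), (W2) fails with probability at most $N^2e^{-p\zeta^2/2}\le N^{-2}$. So some choice of walls satisfies both.

One coordinate of a uniform unit vector in $\mathbb R^D$ has density

$$\varphi_D(s)=c_D(1-s^2)^{(D-3)/2},$$

where $c_D$ increases with $D$ and $c_D\ge\sqrt D/4$ for $D\ge4$.

For (W3), let the codimension be $t\le k$. Projecting $x$ onto the subspace does not increase its norm, so it suffices to bound $\int_\omega^1\varphi_{p-t}$. For $s^2\le1/(2k)$,

$$\varphi_{p-t}(s)/\varphi_p(s)\le\big(1-\tfrac1{2k}\big)^{-k/2}\le\sqrt2.$$

By (2), the range $s>1/\sqrt{2k}$ has probability at most $e^{-p/(8k)}\le1/N\le\beta$. The total is at most $3\beta$, which proves (W3).

Finally, let $s=\sqrt{\ln(1/\beta)/(8p)}$. Then $4s^2\le1/2$, and since $\beta\le1/100$,

$$\int_s^{2s}\varphi_p\ge\frac{s\sqrt p}4\,e^{-4ps^2}=\frac14\sqrt{\frac{\beta\ln(1/\beta)}8}\ge\beta.$$

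Hence $\omega\ge s$, and $p\omega^2\ge\frac18\ln(1/\beta)\ge\frac1{16}\ln(n/\ell)$. ∎

## Appendix D. Proof of Proposition 1

Take the walls of Lemma 2 with $\ell=k$, $r=1$ and $m=kQ$. Let $q$ and $e_*$ be orthonormal and orthogonal to $\mathbb R^p$. The database lists, in order:

- at least $k$ copies of each wall, padded so that the total size is $n$;
- $k$ copies of each of $w_\pm=0.8q\pm0.6e_*$;
- the hidden items $0.7q+\sqrt{0.51}\,e_i$ for $i\le k-2$, where the $e_i$ form a uniformly random orthonormal frame in $\mathbb R^p$.

MMR first selects a copy of $w_+$ and a copy of $w_-$. The scores for its third choice are $0.14$ for a hidden item, $0$ for a wall, and $-0.2$ for a duplicate. So it selects a hidden item.

The set consisting of $w_+$, $w_-$ and the hidden items has positive $k$-DPP value. A set with no hidden item has value zero, because it contains either an item of relevance zero or two equal vectors.

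Now run the algorithm with the hidden items withheld. For a call $u$, let $x$ be its projection onto $\mathbb R^p$. By (W1), some visible vector scores at least

$$\max\{0.8\langle u,q\rangle,\ \omega\|x\|\}\ge0.7\langle u,q\rangle+\tfrac18\omega\|x\|.$$

That vector has at least $k$ copies of smaller index than any hidden item. So restoring the hidden items changes the answer only if $\langle e_i,x\rangle>\omega\|x\|/8$ for some $i$. By (2), the probability that this happens at any call is at most

$$kQ\,e^{-p\omega^2/128}\le kQ\,(k/n)^{1/2048}\le0.1,$$

for $C$ sufficiently large. Outside this event, the true run sees no hidden item. ∎
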